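# The Smallest Deep Learning Game: Collapsed Equilibria under Squared Loss and Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Schuurmans and Zinkevich reduced neural network training to a game whose Nash equilibria are the KKT points of the training problem. We ask which of these points a better game could discard. We consider all concave games that depend continuously on the labels and are *sound*: for all real labels, every equilibrium yields a critical point. The networks are fully connected, with biases, all layers of width at least two, squared loss and weight decay. The inputs are generic and more than twice as numerous as the parameters. The gate is softplus (one hidden layer) or a generic small perturbation of it (any depth).

We prove that, for **every** choice of labels, every sound game has an equilibrium at which all neurons in each hidden layer coincide. The game need not be symmetric or small. For almost all labels we determine exactly which critical points cannot be discarded, and we give a game that discards all the others. If the game remains continuous and sound as the inputs and gate vary, a collapsed equilibrium exists for softplus itself, at any depth, on every data set of that size.

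## 1 Introduction

This paper determines a limit on reducing supervised learning to game playing. Schuurmans and Zinkevich [16] showed that convex one-layer training is equivalent to a game whose equilibria are the global minimizers. For deep networks their game has an equilibrium at every KKT point, including saddles and networks in which all neurons of a layer compute the same function. Their game treats the neurons of a layer identically, so one might expect that extra players or symmetry-breaking utilities could remove such equilibria.

Our main contribution is to show that this is impossible for fully connected networks with squared loss and weight decay, under the genericity and sample size conditions of Section 2. A concave game that is continuous in the labels, and never has a non-critical outcome, has a completely collapsed outcome for every labelling. With ten balanced classes, that outcome leaves at least $8/9$ of the label variance unexplained, whatever the width.

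The result is sharp. The game of [16], played on tied weights, has exactly the unavoidable outcomes for almost all labels. We also extend the lower bound, for almost all labels, to games whose outcomes are only approximately critical. Finally, we prove an all-or-nothing law for the critical points that have no redundant neurons.

Known topological obstructions to learning [3, 12, 21] show that a continuous method fails on some targets. The obstruction here applies to all labels and identifies the network at which failure occurs. Section 4 gives a fuller comparison.

## 2 Sound Learning Games

We begin with the learning problem and the class of games. Fix $H\ge1$ and widths $m_0=d,m_1,\dots,m_H,m_{H+1}=n$, all at least 2. The parameters are $\theta=(\theta_1,\dots,\theta_{H+1})\in\mathbb R^P$ with $\theta_\ell=(W_\ell,b_\ell)$. The network computes

$$c_0=x,\qquad z_\ell=W_\ell c_{\ell-1}+b_\ell,\qquad c_\ell=f(z_\ell)\ \ (1\le\ell\le H),\qquad h_\theta(x)=z_{H+1}.$$

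The gate $f$ is **admissible** if it is real analytic and convex, $f>0$, $f'>0$, and both $f'(z)$ and $zf'(z)-f(z)$ are bounded. An example is the softplus gate $f_0(z)=\tau\log(1+e^{z/\tau})$, $\tau>0$, used in the experiments of [16].

**RLP (Regularized Learning Problem)** Fix $\lambda>0$ and inputs $X=(x_1,\dots,x_T)$, and let $N=nT$. Given labels $y=(y_1,\dots,y_T)\in\mathbb R^N$, minimize

$$L_y(\theta)=\frac1{2T}\sum_{t=1}^T\|h_\theta(x_t)-y_t\|^2+\frac\lambda2\|\theta\|^2 .$$

**CGR (Concave Game Reduction)** There are finitely many players. For each $y\in\mathbb R^N$, player $i$ has a nonempty compact convex action set $\Sigma_i(y)\subset\mathbb R^{K_i}$, continuous in $y$ in the Hausdorff metric. Her utility $U_i(y,\sigma)$ is continuous in the labels and the joint action $\sigma$, and concave in her own action, as in [15]. A continuous decoder assigns parameters $\theta(y,\sigma)$ to each joint action. An **outcome** at $y$ is the decoding of a Nash equilibrium at $y$.

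We call a CGR simply a *reduction*. It is **sound** if, for all $y$, every outcome satisfies $\nabla L_y(\theta)=0$. It is **$\epsilon$-sound** if every outcome satisfies $\|\nabla L_y(\theta)\|\le\epsilon$.

There is no limit on the number of players, the dimensions $K_i$, or the cost of evaluating the utilities and decoder. Concavity is what lets each player use online convex optimization. Without it, a single player with utility $-L_y$ would suffice.

**DLG (Deep Learning Game)** This is the game of [16], with a protagonist at each non-input vertex, a zanni at each vertex, and an antagonist. We subtract $\frac\lambda2\|\theta\|^2$ from the protagonists' utility and truncate the action sets as in Appendix B.

**Lemma 1** *For an admissible gate, the DLG is a sound reduction whose outcomes are all the critical points of $L_y$.* (Proofs are in the appendices.)

### 2.1 Faithful Gates and Inputs

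We need to exclude accidental identities between neurons. Call $\theta$ **irreducible** if:

- no row of $W_1,\dots,W_H$ is zero;
- no column of $W_2,\dots,W_{H+1}$ is zero;
- for each $\ell\le H$, no two rows of $[W_\ell\ b_\ell]$ are equal or opposite.

The pair $(f,X)$ is **faithful** if the Jacobian of $\theta\mapsto(h_\theta(x_t))_{t\le T}$ is injective at every irreducible $\theta$, for every choice of hidden widths $1\le k_\ell\le m_\ell$.

For a polynomial $p$ of degree at most $2P(2P+1)$, let $f_p(z)=f_0(z)+p(z)e^{-z^2}$. The functions $f_0,f_0',f_0''$ are bounded below by a positive multiple of $e^{-|z|/\tau}$. Hence $f_p$ is admissible for all $p$ in a small ball $\mathcal B$ about $0$.

**Theorem 2** *Let $T>2P$. (1) If $H=1$, then $(f_0,X)$ is faithful for almost every $X$. (2) For any $H$ and almost every $p\in\mathcal B$, the pair $(f_p,X)$ is faithful for almost every $X$.*

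### 2.2 A Small Example

The following example motivates the proof but is not used in it. Let $u\in\mathbb R^k$ stand for the difference between two neurons. Consider $\frac14\|u\|^4+\frac12u^\top Su$, where the symmetric matrix $S$ plays the role of the labels.

For $k=1$, the rule $u=\sqrt{\max(-S,0)}$ is continuous and leaves $u=0$ as soon as that point stops being optimal. For $k=2$, the nonzero critical points are eigenvectors of $S$. Rotating the plane through half a turn returns $S$ to itself while carrying $u$ to $-u$. A game should therefore count the two branches equally. They then cancel modulo 2, and the odd total index of the equilibria remains at $u=0$.

## 3 The Smallest Sound Game

Call $\theta$ **collapsed** if it is unchanged by all permutations of the neurons within each hidden layer. Then $W_1$ has a common row $w$, each $W_\ell$ with $2\le\ell\le H$ has a common entry $s_\ell$, and $W_{H+1}$ has a common column $a$. Such a network computes the same function as one with a single neuron per hidden layer. Define

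$$Q=\{\theta\text{ collapsed}:\ w\ne0,\ \ s_2,\dots,s_H>0,\ \ a\ne0\}.$$

Its closure $\overline Q$ is a product of convex cones, one for each layer.

**CLG (Collapsed Learning Game)** Play the DLG with one protagonist per layer, and restrict her to her factor of $\overline Q$.

We can now state the main theorem.

**Theorem 3 (Smallest Sound Game)** *Let $f$ be admissible and $(f,X)$ faithful.*

*(1) For every sound reduction and every $y$, every critical point of $L_y$ in $Q$ is an outcome, and at least one outcome is collapsed.*

*(2) The CLG is a sound reduction. For almost every $y$, its outcomes are exactly the critical points of $L_y$ in $Q$.*

Thus, for almost all labels, the outcomes of any sound game lie between those of the CLG and those of the DLG, and both ends are attained. A sound game can discard a non-collapsed global minimizer, but it cannot discard any critical point in $Q$.

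The DLG is also continuous in the inputs and the gate. For reductions with this property, no genericity assumption is needed.

**Corollary 4** *Let $T>2P$. Consider a reduction that is defined and sound for all $(p,X,y)\in\mathcal B\times\mathbb R^{dT}\times\mathbb R^N$, and jointly continuous in these variables. Then, for the softplus gate and every data set $(X,y)$, some outcome is collapsed. Its mean squared error is at least the sum of all but the largest eigenvalue of the empirical label covariance. If $H=1$, it suffices that the reduction be defined for $p=0$.*

For balanced one-hot labels, the bound is a fraction $(n-2)/(n-1)$ of the error of the best constant predictor. Repeating all examples equally often leaves $L_y$ unchanged, so the corollary also covers small data sets presented with repetitions. It applies even when the network can fit the labels exactly, in which case $\min L_y\to0$ as $\lambda\to0$.

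**Corollary 5** *If $f$ is admissible and $(f,X)$ is faithful, no reduction has only local minima as outcomes for all $y$.*

### 3.1 Approximate Soundness

The lower bound does not rely on the gradient being exactly zero.

**Theorem 6** *Let $f$ be admissible and $(f,X)$ faithful. For almost every $y$, the function $L_y$ has a critical point in $Q$, and the following holds for each such point $\theta$ and each $\eta>0$. There is an $\epsilon>0$ such that every $\epsilon$-sound reduction has an outcome at $y$ within distance $\eta$ of $\theta$.*

The same $\epsilon$ works for all games, whatever their size or modulus of continuity. Our proof gives no numerical value for it.

### 3.2 Irreducible Critical Points

One might accept the collapsed equilibria and try to be selective among the rest. The equilibria of a reduction are the fixed points of a continuous response map $G_y$ (Appendix D). For a sound reduction and a critical point $\theta$ with invertible Hessian, define the **index** of $(y,\theta)$ to be the fixed point index of the set of equilibria that decode to $\theta$. It is $\pm1$ if this set is a single regular fixed point, and $0$ if the set is empty.

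**Theorem 7** *Let $f$ be admissible and $(f,X)$ faithful, and fix a sound reduction. The index has the same parity at all irreducible critical points with invertible Hessian, across all labels. If it is odd at one of them, then every irreducible critical point of every $L_y$ is an outcome.*

So a game that represents one such minimizer, on one labelling, by a single regular equilibrium must contain every irreducible saddle on every labelling.

## 4 Related Work

Fukumizu and Amari [9] showed that critical points of a narrow network reappear in wider ones, and Şimşek et al. [17] describe the resulting geometry. Such results, like the principle of symmetric criticality [14], explain why the particular game of [16] has collapsed equilibria. They do not constrain other games, which need not respect any symmetry.

There are several topological limits on continuous learning methods. DeVore, Howard and Micchelli [3] bound approximation with continuously chosen parameters, and Kainen, Kůrková and Vogt [12] rule out continuous best approximation by shallow networks. Yarotsky [21] shows that underparameterized gradient flow fails on a dense set of targets. Dym, Lawrence and Siegel [5] rule out continuous canonicalization for permutations. Soleymani et al. [18] give homological obstructions to stable learning dynamics within a fixed game. We know of no earlier result that identifies the critical points common to all sound games, or that forces collapse for every labelling.

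The closest idea is the structure theorem of Kohlberg and Mertens [13], which makes the equilibrium graph of finite games a connected manifold, together with its connection to index theory [2]. The graph of critical points of a network branches wherever neurons can split, and our main task is to show that parity cannot leave the collapsed sheet at those branchings. The argument adapts the constancy theorem of geometric measure theory [6] and the idea of mod 2 cycles on analytic sets [1].

The sign change in Section 2.2 is classical [11]. The proof of Theorem 2 borrows the complex singularity method of [7, 8] and Sontag's sampling argument [19].

## 5 Conclusion

For admissible gates and faithful inputs, we have found the smallest sound refinement of the correspondence between equilibria and critical points, up to a null set of labels. It consists entirely of collapsed networks.

The results concern which equilibria exist, and do not say that a given learning dynamic approaches them. The proofs use positive weight decay and soundness for all real labels. They do not cover $L_1$ constraints in place of weight decay, or cross-entropy with labels restricted to a simplex. Both cases remain open.

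## References

[1] A. Borel and A. Haefliger. La classe d'homologie fondamentale d'un espace analytique. *Bull. Soc. Math. France*, 89, 1961.

[2] S. Demichelis and F. Germano. On the indices of zeros of Nash fields. *J. Economic Theory*, 94, 2000.

[3] R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

[4] A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.

[5] N. Dym, H. Lawrence, and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

[6] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[7] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10, 1994.

[8] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9, 1996.

[9] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 13, 2000.

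[10] J. Geanakoplos. Nash and Walras equilibrium via Brouwer. *Economic Theory*, 21, 2003.

[11] G. Herzberg and H. Longuet-Higgins. Intersection of potential energy surfaces in polyatomic molecules. *Discuss. Faraday Soc.*, 35, 1963.

[12] P. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 29, 1999.

[13] E. Kohlberg and J.-F. Mertens. On the strategic stability of equilibria. *Econometrica*, 54, 1986.

[14] R. Palais. The principle of symmetric criticality. *Comm. Math. Phys.*, 69, 1979.

[15] J. Rosen. Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica*, 33, 1965.

[16] D. Schuurmans and M. Zinkevich. Deep learning games. In *NIPS*, 2016.

[17] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. In *ICML*, 2021.

[18] A. Soleymani, G. Farina, P. Jaillet, and G. Piliouras. Homological barriers to stable learning of first-order Nash equilibria. arXiv:2611.11693, 2026.

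[19] E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Science*, 12, 2002.

[20] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

[21] D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089, 2024.

## A The Critical Points

In Appendices A–D the gate is admissible. Faithfulness is also assumed, except in Lemma 8 and the proof of Lemma 1. Let

$$C=\{(y,\theta):\nabla L_y(\theta)=0\}\subset\mathbb R^{N+P}.$$

Bars over vectors denote averages over $t$. Put $r_t=h_\theta(x_t)-y_t$. Define the backpropagated errors by $e_{H+1,t}=r_t$ and $e_{\ell t}=f'(z_{\ell t})\odot W_{\ell+1}^\top e_{\ell+1,t}$. Then

$$\nabla_{W_\ell}L_y=\lambda W_\ell+T^{-1}\sum_te_{\ell t}c_{\ell-1,t}^\top,\qquad \nabla_{b_\ell}L_y=\lambda b_\ell+\bar e_\ell. \tag{1}$$

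**Lemma 8** *(1) There is a continuous function $R(y)$ such that $\|\theta\|<R(y)$ whenever $\theta_\ell\cdot\nabla_{\theta_\ell}L_y(\theta)\le\|\theta_\ell\|$ for all $\ell$. It is independent of $X$ and depends on $f$ only through the two bounds in the definition of admissibility.*

*(2) For all $y$ in an open ball $Y_0$ about $0$, the function $L_y$ has exactly one critical point, and its Hessian there is positive definite.*

**Proof:** (1) Let $A_\ell=T^{-1}\sum_te_{\ell t}\cdot z_{\ell t}$. The hypothesis reads $A_\ell+\lambda\|\theta_\ell\|^2\le\|\theta_\ell\|$, so a bound on $|A_\ell|$ bounds $\theta_\ell$. For $\ell=H+1$ it gives $T^{-1}\sum_tr_t\cdot(r_t+y_t)\le1/(4\lambda)$. This bounds the residuals, and hence $A_{H+1}$ and $\theta_{H+1}$.

If $A_{\ell+1}$, $\theta_{\ell+1}$ and the $e_{\ell+1,t}$ are bounded, then so are the $e_{\ell t}$, and so is

$$A_\ell=A_{\ell+1}-\bar e_{\ell+1}\cdot b_{\ell+1}+T^{-1}\sum_t(W_{\ell+1}^\top e_{\ell+1,t})\cdot\big(z_{\ell t}\odot f'(z_{\ell t})-f(z_{\ell t})\big).$$

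Downward induction gives bounds that are continuous in $\|y\|$.

(2) At a critical point of $L_0$ we have $T^{-1}\sum_t\|r_t\|^2+\lambda\|\theta_{H+1}\|^2=0$. Thus all errors vanish, and $\theta=0$ by (1). The point $0$ is critical, and its Hessian is at least $\lambda I$ because the residuals vanish. By part (1), all critical points tend to $0$ as $y\to0$. The implicit function theorem finishes the proof. ■

A **pattern** $\pi$ is a partition of each hidden layer into blocks. Let $\Theta_\pi$ be the subspace of parameters fixed by all permutations within blocks. The coarsest pattern, denoted $*$, gives the collapsed networks.

Permutations act orthogonally and preserve $L_y$, so $\nabla L_y$ maps $\Theta_\pi$ into itself. Merging the neurons of each block, and adding their outgoing weights, is a linear isomorphism from $\Theta_\pi$ to the parameter space of a narrower network. It preserves $h_\theta$.

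Let $\pi(\theta)$ be the pattern that groups neurons with equal rows of $[W_\ell\ b_\ell]$.

**Lemma 9** *(1) Every critical point $\theta$ lies in $\Theta_{\pi(\theta)}$.*

*(2) Let $S$ be a nonempty connected open subset of $\Theta_\pi$ whose merged networks are irreducible. Then the map $(y,\theta)\mapsto\nabla L_y(\theta)\in\Theta_\pi$ is a submersion on $\mathbb R^N\times S$, and $C\cap(\mathbb R^N\times S)$ is a connected analytic manifold of dimension $N$.*

**Proof:** (1) Neurons with equal rows have equal outputs, so they have equal outgoing weights by (1).

(2) Let $J$ be the Jacobian of the predictions along $\Theta_\pi$. It is injective by faithfulness. The gradient is affine in $y$, with surjective linear part $-J^\top/T$. Its zero set is therefore a bundle over $S$ whose fibers are affine spaces of dimension $N-\dim\Theta_\pi$. ■

**Lemma 10** *For every $y$, the problem of minimizing $L_y$ over $\overline Q$ has a KKT point, and all its KKT points are critical points of $L_y$. For almost every $y$, they all lie in $Q$.*

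**Proof:** A minimizer exists because $L_y$ is coercive. At a collapsed point the gradient is itself collapsed. So at a KKT point all partial derivatives vanish, except that those in $W_\ell$ may be positive when $s_\ell=0$. In particular, KKT points in $Q$ are critical.

Let $\theta\notin Q$ be a KKT point. If $a=0$ or some $s_\ell=0$, then all $e_{1t}=0$, and (1) gives $w=0$. Hence $w=0$ in every case. The neurons of hidden layer $\ell$ therefore output a constant $\gamma_\ell>0$.

The equations for the output layer give $\lambda b_{H+1}=-\bar r$ and $\lambda a=-\gamma_H\bar r$. Therefore

$$\bar y=-\big(1+(1+m_H\gamma_H^2)/\lambda\big)\bar r .$$

If $\bar r=0$, then $\bar y=0$ and $a=0$. All hidden errors vanish, so the derivatives in $W_\ell$ vanish when $s_\ell=0$. Thus $\theta$ is critical.

If $\bar r\ne0$, then $a\cdot\bar r<0$. Suppose some $s_\ell=0$, and take the largest such $\ell$. Each coordinate of $e_{\ell t}$ equals $\kappa\,a\cdot r_t$ for a constant $\kappa>0$. The derivative in an entry of $W_\ell$ is then $\kappa\gamma_{\ell-1}a\cdot\bar r<0$, contradicting the KKT conditions. So all $s_\ell>0$, and $\theta$ is critical. The equation for $w$ now gives $\sum_t(\bar y\cdot r_t)x_t=0$, since $a$ is a nonzero multiple of $\bar y$.

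Put $V=T^{-1}\sum_tx_t(y_t-\bar y)^\top$. Since $r_t=\bar r-(y_t-\bar y)$, both cases give $V\bar y\in\mathbb R\bar x$.

Faithful inputs affinely span $\mathbb R^d$, since otherwise some change to a first-layer neuron would be invisible on the data. So the linear map $y\mapsto(V,\bar y)$ is onto. As $d\ge2$, the condition $V\bar y\in\mathbb R\bar x$ holds only on a null set. ■

**Lemma 11** *The set $M=C\cap(\mathbb R^N\times Q)$ is a connected analytic $N$-manifold. It contains a point $q_0=(y^0,\theta^0)$ with $y^0\in Y_0$. The full Hessian $\nabla^2L_y(\theta)$ is invertible almost everywhere on $M$.*

**Proof:** The set $Q$ is connected because $d,n\ge2$, so Lemma 9 applies. Lemma 10 supplies $q_0$. The determinant of the Hessian is analytic on $M$, and it is nonzero at $q_0$ by Lemma 8. ■

## B The Two Games

**Proof (of Lemma 1):** We truncate the action sets as follows.

- Each protagonist is restricted to the ball of radius $R(y)$.
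- Each zanni chooses affine minorants of its gate with intercept at least $-B$. Here $B$ exceeds $\sup_z|f(z)-zf'(z)|$.
- The antagonist chooses minorants $z\mapsto\alpha_t\cdot(z-y_t)+\beta_t$ with $-\rho^2/2\le\beta_t\le-\|\alpha_t\|^2/2$. Here $\rho$ is one plus the largest residual norm that the protagonists can produce.

These sets are compact, convex and continuous in $y$. They contain all the tangents that the zannis and antagonist use as best responses. So Lemma 3 of [16] still applies: given $\theta$, these players have a unique joint best response, at which the protagonists' original utility is affine in each one's action and has gradient equal to minus that of the data loss.

After the decay term is subtracted, the utility is concave in each protagonist's action and has gradient $-\nabla L_y$. The outcomes are therefore the KKT points of $L_y$ on the product of the protagonists' action sets.

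Each of these sets contains $0$, so a KKT point satisfies $\theta_\ell\cdot\nabla_{\theta_\ell}L_y\le0$. By Lemma 8, the balls are inactive and contain all critical points. ■

The same action sets are continuous in $X$ and $p\in\mathcal B$. Indeed, $R$ and $B$ can be chosen uniformly, and convex conjugation is nonexpansive in the uniform norm.

**Proof (of Theorem 3(2)):** Lemma 23 of [16] extends the lemma just used to protagonists who control a group of mutually incomparable vertices, such as a layer. The same argument shows that the outcomes of the CLG are the KKT points on $\overline Q$. Now apply Lemma 10. ■

## C Counting Modulo Two

A **test** is a pair $(g,O)$, where $O\subset\mathbb R^{N+P}$ is bounded and open, and $g:\mathbb R^{N+P}\to\mathbb R^N$ is continuous with no zero on $C\cap\partial O$. A **count** assigns a value $D(g,O)\in\mathbb Z/2$ to each test, subject to three rules.

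- **(D1)** $D(g_s,O)$ is constant along a homotopy of tests $(g_s,O)$.
- **(D2)** If finitely many disjoint open sets $O_i\subset O$ cover the zeros of $g$ in $C\cap O$, then $D(g,O)=\sum_iD(g,O_i)$. An empty sum is $0$.
- **(D3)** $D(Ag,O)=D(g,O)$ for every invertible matrix $A$.

A sum of counts is a count. Our counts will come from the Brouwer degree of maps with compact zero set. We use its homotopy, additivity and product properties, and the fact that a map of nonzero degree has a zero [4].

Call $q\in C$ **simple** if $C$ is a smooth $N$-manifold near $q$. For such a point, take a smooth $g$ with $g(q)=0$ whose derivative is invertible on the tangent space of $C$. Define the **multiplicity** $\mu_D(q)=D(g,O)$, where $O$ is a sufficiently small ball about $q$.

The radius does not matter, by (D2). Neither does $g$. By (D3), two choices may be assumed to have the same derivative along $C$. The linear homotopy between them then has no zero on $C$ near $q$ other than $q$, so (D1) applies. Using $g-g(q')$ for $q'$ near $q$ shows that $\mu_D$ is locally constant on the simple points.

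A critical pair $(y,\theta)$ with invertible Hessian is simple, and there one may take $g(y',\theta')=y'-y$.

**Fact 12** [20] *If $S$ is a semianalytic set of dimension $N$, then $\overline S\setminus S$ is a countable union of submanifolds of dimension less than $N$.*

Fix a point of $Q$ and an open ball $U\subset\mathbb R^P$ centered there. Choose $U$ so small that, throughout $U$, the only way irreducibility can fail is through equal rows. In particular, $U\cap\Theta_*\subset Q$. For each pattern put

$$S_\pi=\{\theta\in U\cap\Theta_\pi:\pi(\theta)=\pi\},\qquad M_\pi=C\cap(\mathbb R^N\times S_\pi).$$

The set $S_\pi$ is a ball in $\Theta_\pi$ with finitely many subspaces removed. Each has codimension at least two, because equality of two rows requires equality of a bias and of at least one weight. So $S_\pi$ is connected.

By Lemma 9, the sets $M_\pi$ are connected $N$-manifolds that partition $C\cap(\mathbb R^N\times U)$. Near a point of $M_\pi$, only $\pi$ and finer patterns occur. The $M_\pi$ are semianalytic, so by Fact 12 almost every point of each is simple.

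**Lemma 13** *Let $D$ be a count. Suppose $\mu_D=0$ almost everywhere on $M_{\pi'}$ for every $\pi'$ strictly finer than $\pi$. Then $\mu_D$ is almost everywhere constant on $M_\pi$.*

**Proof:** Fix any $q\in M_\pi$, simple or not, and let $g(q')=A(q'-q)$ for an $N\times(N+P)$ matrix $A$. Almost every $A$ is invertible on the tangent space of $M_\pi$ at $q$. For almost every $A$, zero is also a regular value of $g$ on each manifold $M_{\pi'}\setminus\{q\}$. This follows from parametric transversality, since $A\mapsto A(q'-q)$ is onto for $q'\ne q$.

Fix an $A$ with both properties. Then $g$ has only countably many zeros on these manifolds. We can therefore choose a ball $O$ about $q$ such that:

- $\overline O\subset\mathbb R^N\times U$, and only $\pi$ and finer patterns occur in $\overline O$;
- $g$ maps $M_\pi\cap O$ diffeomorphically onto a neighborhood of $0$;
- $g$ has no zero on $C\cap\partial O$.

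By (D1), $D(g-v,O)=D(g,O)$ for all small $v\in\mathbb R^N$.

Smooth maps between $N$-manifolds send null sets to null sets. Together with Sard's theorem, this gives the following for almost every small $v$. All zeros of $g-v$ in $C\cap O$ are simple and regular, and those on finer patterns have multiplicity $0$. These zeros form a compact discrete set, so there are finitely many.

By (D2), $D(g,O)$ equals the multiplicity of the unique zero of $g-v$ on $M_\pi\cap O$. Thus $\mu_D$ is almost everywhere constant on a neighborhood of $q$ in $M_\pi$. Since $M_\pi$ is connected, the lemma follows. ■

A game need not have multiplicity zero on the finer patterns. The next proof arranges this by subtracting counts that come from tied networks.

**Lemma 14** *For every count $D$, the multiplicity $\mu_D$ has the same value at all simple points of $M$.*

**Proof:** For each pattern $\pi$, let $D_\pi(g,O)$ be the degree modulo 2 of

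$$O\cap(\mathbb R^N\times\Theta_\pi)\to\Theta_\pi\times\mathbb R^N,\qquad (y,\theta)\mapsto\big(\nabla L_y(\theta),\,g(y,\theta)\big).$$

This is a count. Its multiplicity vanishes outside $\mathbb R^N\times\Theta_\pi$. It equals $1$ at any simple point where the first component is a submersion. At such a point the zero set of that component coincides locally with $C$, so the displayed map is a local diffeomorphism. We obtain three facts.

(a) $\mu_{D_\pi}=0$ at simple points of $M_{\pi'}$, unless $\pi'$ equals $\pi$ or is coarser.

(b) $\mu_{D_\pi}=1$ almost everywhere on $M_\pi$, by Lemma 9.

(c) $\mu_{D_\pi}=1$ almost everywhere on $M_*$. Indeed, the Hessian is almost everywhere invertible by Lemma 11. It preserves $\Theta_\pi$, so it is invertible on $\Theta_\pi$.

List the patterns other than $*$ so that finer ones precede coarser ones, and start with $D'=D$. When $\pi$ is reached, suppose $\mu_{D'}$ vanishes almost everywhere on all earlier patterns. By Lemma 13, it is almost everywhere constant on $M_\pi$. If the constant is $1$, add $D_\pi$ to $D'$. By (b), the new multiplicity vanishes almost everywhere on $M_\pi$. By (a), the earlier patterns are unaffected.

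At the end, Lemma 13 shows that $\mu_{D'}$ is almost everywhere constant on $M_*$. By (c), each addition changed the multiplicity there by a constant. So $\mu_D$ is almost everywhere constant on $M_*=M\cap(\mathbb R^N\times U)$.

The center of $U$ was an arbitrary point of $Q$, and $M$ is connected. Hence $\mu_D$ is almost everywhere constant on $M$. Local constancy extends this to all simple points of $M$. ■

## D Proofs for Section 3

Fix a reduction and let $K=\sum_iK_i$. For $\sigma\in\mathbb R^K$, let $\hat\sigma$ be its nearest point in $\prod_i\Sigma_i(y)$. Following [10], define

$$G_y(\sigma)_i=\arg\max_{s\in\Sigma_i(y)}\ U_i(y,s,\hat\sigma_{-i})-\|s-\hat\sigma_i\|^2 .$$

The maximizer is unique, so $G$ is continuous in $(y,\sigma)$ by the maximum theorem. It is bounded when $y$ is bounded.

The fixed points of $G_y$ are exactly the Nash equilibria. An equilibrium is clearly fixed. Conversely, by concavity, a short step toward a profitable deviation gains to first order and pays only a second-order penalty.

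Put $\Gamma(y,\sigma)=(y,\theta(y,\hat\sigma))$. Let $E$ be the set of pairs $(y,\theta)$ such that $\theta$ is an outcome at $y$. The part of $E$ over any compact set of labels is compact. If $g$ has no zero on $E\cap\partial O$, let $D(g,O)$ be the degree modulo 2 of

$$\Gamma^{-1}(O)\to\mathbb R^K\times\mathbb R^N,\qquad (y,\sigma)\mapsto\big(\sigma-G_y(\sigma),\ g(\Gamma(y,\sigma))\big). \tag{2}$$

The zero set of this map is compact. Rules (D1)–(D3) hold with $E$ in place of $C$, and so do two more.

- **(D4)** If $D(g,O)=1$, then $g$ has a zero on $E\cap O$.
- **(D5)** If $O$ contains all points of $E$ with label $y^0$, then $D(y-y^0,O)=1$.

For (D5), extend (2) to all of $\mathbb R^{N+K}$, which adds no zeros. Then use the homotopy $(\sigma-sG_y(\sigma),\,y-y^0)$ for $0\le s\le1$, whose zeros are bounded.

**Proof (of Theorem 3(1)):** Soundness gives $E\subset C$, so $D$ is a count. The point $q_0$ of Lemma 11 is the only point of $C$ with label $y^0$, so $\mu_D(q_0)=1$ by (D5). By Lemma 14 and (D4), $E$ contains every simple point of $M$. These points are dense in $M$ and $E$ is closed, so $M\subset E$.

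By Lemma 10, there is then a collapsed outcome for almost every $y$. Taking limits in $E$ gives one for every $y$. ■

**Proof (of Corollary 4):** By Theorem 2, choose faithful pairs $(f_{p_k},X_k)$ with $p_k\to0$ and $X_k\to X$. If $H=1$, take $p_k=0$. By Theorem 3, each has an equilibrium at $y$ with a collapsed outcome. A subsequence of these equilibria converges. By continuity, the limit is an equilibrium for $(f_0,X,y)$ whose outcome is collapsed.

The predictions of a collapsed network lie in $b_{H+1}+\mathbb Ra$. The least mean squared distance from the labels to an affine line is the stated sum of eigenvalues. ■

**Proof (of Corollary 5):** Such a reduction would be sound, so it suffices to find a point of $M$ whose Hessian has a negative eigenvalue. Take any $(y,\theta)\in M$. Let $\gamma,\gamma'\in\mathbb R^T$ list the values of $f$ and $f'$ at a neuron of the last hidden layer.

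Faithfulness of the merged network implies that $\mathbf 1,\gamma,\gamma'$ are linearly independent. Choose $\zeta\perp\mathbf 1,\gamma$ with $\zeta\cdot\gamma'\ne0$, and a nonzero $u\perp a$. Replacing $y_t$ by $y_t+s\zeta_tu$ changes the loss, up to a constant, by $-sT^{-1}\sum_t\zeta_t\,u\cdot h_\theta(x_t)$.

This sum has zero gradient at $\theta$. Its Hessian is nonzero, as the mixed derivative in that neuron's bias and outgoing weights shows. A large $s$ of the appropriate sign gives the required point. ■

**Proof (of Theorem 6):** By Lemmas 10 and 11, for almost every $y$ there are critical points in $Q$ and all have invertible Hessian. Fix one, $q=(y,\theta)$. Suppose that for each $k\ge1$ some $(1/k)$-sound reduction has no outcome at $y$ within $\eta$ of $\theta$. Let $E_k$ and $D_k$ belong to that reduction.

A compact set disjoint from $C$ is disjoint from $E_k$ for all large $k$, because the gradient norm has a positive minimum on it. Apply this to the zeros of a test or homotopy on $\partial O$, and to the zeros in $\overline O\setminus\bigcup_iO_i$. It follows that each test has a value $D_k(g,O)$ for all large $k$, and that each instance of (D1)–(D3) holds for all large $k$. The limit $D$ of the $D_k$ along a fixed nonprincipal ultrafilter is therefore a count.

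By Lemma 8(1), the outcomes at $y^0$ are bounded uniformly in $k$. Their gradients tend to zero, so they converge uniformly to the unique critical point $\theta^0$. Rule (D5) gives $\mu_D(q_0)=1$, and Lemma 14 gives $\mu_D(q)=1$.

Hence $D_k(y'-y,O)=1$ for some $k$ and some ball $O$ about $q$ of radius less than $\eta$. By (D4), this contradicts the choice of the $k$th reduction. ■

**Proof (of Theorem 7):** All widths are at least two, so the irreducible parameters form the complement of finitely many subspaces of codimension at least two. By Lemma 9, their critical pairs form a connected $N$-manifold, which is open in $C$. All its points are simple, so $\mu_D$ is constant on it.

At a point $(y,\theta)$ with invertible Hessian, compute $\mu_D$ using $g=y'-y$. Deforming $G_{y'}$ to $G_y$ in (2) does not change the zero set. The product property then identifies $\mu_D(y,\theta)$ with the index modulo 2. If the constant is $1$, rule (D4) places the whole manifold in $E$. ■

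## E Proof of Theorem 2

There are finitely many choices of widths $k_\ell\le m_\ell$, so fix one. It has at most $P$ parameters. We first establish the property

$$\partial_\xi h_\theta\not\equiv0\ \text{ on }\mathbb R^d\qquad\text{for all irreducible }\theta\text{ and all directions }\xi\ne0, \tag{3}$$

and then pass to finitely many inputs.

**Softplus with one hidden layer.** A violation of (3) has the form

$$\beta+\sum_j\big[\alpha_jf_0(z_j(x))+a_jf_0'(z_j(x))\,\psi_j(x)\big]\equiv0 .$$

Here $\alpha_j,\beta\in\mathbb R^n$, the $a_j\ne0$ are the columns of $W_2$, and the $\psi_j$ are real affine functions. Call $j$ active if $\alpha_j\ne0$ or $\psi_j\not\equiv0$. Some $j$ is active, since otherwise $\xi=0$.

Restrict to a real line, with coordinate $s$, on which the $z_j$ are nonconstant and distinct up to sign, and on which no nonzero $\psi_j$ vanishes identically. Choose an active $j$ whose slope has the largest absolute value. The identity extends holomorphically to the strip $|\operatorname{Im}z_j(s)|<\pi\tau$.

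Let $s^*$ solve $z_j(s^*)=i\pi\tau$. For any other active $k$, we have $|\operatorname{Im}z_k(s^*)|\le\pi\tau$. Also $z_k(s^*)\ne\pm i\pi\tau$, since $z_k\ne\pm z_j$. So the other terms stay bounded as $s\to s^*$ within the strip.

At $s^*$, the function $f_0'(z_j)$ has a pole, while $f_0(z_j)$ diverges logarithmically. A nonzero real affine function cannot vanish at the nonreal point $s^*$. The pole therefore forces $\psi_j\equiv0$, and the logarithm then forces $\alpha_j=0$. This is a contradiction.

**Generic gates: independence of the neurons.** We claim that for almost every $p$ and every irreducible $\theta$, the constant $1$, the input coordinates and all hidden outputs are linearly independent functions.

Suppose this fails at $(p,\theta)$. Let $\ell$ be the first layer at which a dependence appears. Let $\alpha$ be its coefficient vector, which has at most $P$ entries. Then $\alpha_u\ne0$ for some neuron $u$ of layer $\ell$.

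By minimality and irreducibility, the preactivations in layers up to $\ell$ are nonconstant and pairwise distinct analytic functions. Choose $2P+1$ rational points $\tilde x_t$ at which all their values, over all neurons and all $t$, are distinct.

For any $t$, we can add to $p$ a polynomial that vanishes at all these values except $z_u(\tilde x_t)$. This leaves these preactivations unchanged at all the chosen points. It changes the value of the dependence at $\tilde x_t$ at a nonzero rate, and does not change it at the other points.

So the $2P+1$ equations expressing the dependence at the $\tilde x_t$ have independent differentials at $(p,\theta,\alpha)$. This triple therefore lies in one of countably many submanifolds of codimension $2P+1$. Since $(\theta,\alpha)$ has at most $2P$ coordinates, these submanifolds project to a null set of polynomials $p$.

**Generic gates: independence of the derivatives.** Take $p$ outside that null set, and suppose (3) fails at $\theta$. Among the violating directions $\xi$, choose one whose lowest nonzero layer $\ell$ is as high as possible. Independence of the neurons gives $\ell\le H$. It also gives $\partial_\xi z_u\not\equiv0$ for some neuron $u$ of layer $\ell$.

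The sensitivity $\partial h_\theta/\partial c_u$ is the derivative of $h_\theta$ when $b_{\ell+1}$ moves along the nonzero column $u$ of $W_{\ell+1}$. By maximality of $\ell$, some coordinate $\partial h^{(i)}_\theta/\partial c_u$ is not identically zero. Choose $2P+1$ rational points $\tilde x_t$ at which all hidden preactivation values are distinct and

$$\partial_\xi z_u\cdot\partial h^{(i)}_\theta/\partial c_u\ne0 .$$

There are at most $P(2P+1)$ such preactivation values. By Hermite interpolation, we can vary $p$ so that the gate and its slope stay fixed at all of them, except for the slope at $z_u(\tilde x_t)$. This changes $\partial_\xi h_\theta^{(i)}(\tilde x_t)$ at a nonzero rate, and leaves the corresponding quantities at the other points fixed.

As before, $(p,\theta,\xi)$ lies in one of countably many submanifolds of codimension $2P+1$. Hence (3) holds for almost every $p$.

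**Finitely many inputs.** Fix a gate satisfying (3), and put $\phi(\theta,\xi,x)=\|\partial_\xi h_\theta(x)\|^2$. If the Jacobian is not injective at an irreducible $\theta$, then $\phi(\theta,\xi,x_t)=0$ for all $t$ and some $\xi\ne0$.

By (3) and analyticity, each of these zeros has finite order in $x$. So for each $t$, some $x$-derivative of $\phi$ vanishes at $x_t$ and has nonzero $x$-gradient there. These $T$ equations have independent differentials, because they involve different variables $x_t$.

Thus $(\theta,\xi,X)$ lies in one of countably many submanifolds of codimension $T$. When $T>2P$, their projections form a null set of inputs $X$. ■
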